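# Rigidity of lazy stochastic principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy stochastic principal component analysis (Lazy SPCA) can be run one sample at a time, yet its answer, like that of exact PCA, depends only on the Gram matrix $X^TX$. We show that these two properties force the algorithm. Consider any method that holds $l$ vectors in $\mathbb R^n$ and updates them by linear combinations with each new sample, with coefficients that may depend on the whole history. If it starts empty, uses its available space, and holds a span determined by $X^TX$, then that span is the Lazy SPCA subspace of one fixed test matrix. This holds exactly when $n\ge l+2$, with no linearity or regularity assumption. For $n>2l$ we also treat oversampling, where only the final answer is determined by $X^TX$. Consequently, no deterministic method of this kind has a finite approximation factor, and Gaussian Lazy SPCA is minimax among randomized ones that start empty and return $l$ dimensions. SPCA is also the only order-independent alternative to the truncation step of incremental SVD.

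## I. Streaming Dimensionality Reduction

### A. SPCA and Lazy SPCA

Let $X\in\mathbb R^{m\times n}$ have rows $x_1,\dots,x_m$, and put $A=X^TX$. Given a test matrix $\Omega\in\mathbb R^{n\times l}$, SPCA [2] orthonormalizes $X\Omega$ to obtain $Q$ and then decomposes $Q^TX$. Wojnowicz, Nguyen, Li and Zhao [1] showed that the orthonormalization can be skipped. Both versions find the subspace

$$\operatorname{im}(A\Omega)=\operatorname{im}\Big(\sum_i x_i(x_i^T\Omega)\Big).\tag{1}$$

Their streaming and in-core implementations agree exactly. The data may be reordered, or a slice replaced by its triangular QR factor, without changing the result.

### B. Incremental methods

An *incremental method of width $l\ge1$* assigns to each ordered list of rows $X$ a subspace $\mathcal S(X)\subseteq\mathbb R^n$ such that

$$\dim\mathcal S(X)\le l,\qquad \mathcal S(X,x)\subseteq\mathcal S(X)+\langle x\rangle .\tag{2}$$

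Its answer is a subspace of $\mathcal S(X)$. We place no limit on the time or side information used to choose the updates.

The class includes Lazy SPCA, incremental SVD [3], Oja's method [4], Frequent Directions [5] and row sampling. Buffering $b$ rows adds $b$ to the width.

An answer is *invariant* if it is a function $\widehat{\mathcal P}$ of the Gram matrix, so that $\widehat{\mathcal P}(X^TX)\subseteq\mathcal S(X)$ for every $X$. For randomized methods we require this for each value of the seed.

| Symbol | Meaning |
|---|---|
| $(X,x)$, $\emptyset$ | $X$ with the row $x$ appended; the empty list |
| $\langle\cdot\rangle$, $\Pi_{\mathcal V}$ | Span; orthogonal projector onto $\mathcal V$ |
| $\operatorname{err}(A,\mathcal V)$ | $\operatorname{tr}A(I-\Pi_{\mathcal V})=\lVert X-X\Pi_{\mathcal V}\rVert_F^2$ |
| $\operatorname{opt}_k(A)$ | Least error of a $k$-dimensional subspace |
| a.e. | Outside a Lebesgue null set |

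### C. The converse question

Which incremental methods give invariant answers? One might hope to improve on (1) by adapting the test matrix to the data while keeping invariance. Propositions 1 and 2 show that this is impossible.

We know of no earlier classification of these methods. The closest algebraic result is due to de Seguins Pazzis [6, Theorem 1.7]: for $n\ge2$, an *additive* map $f$ on real symmetric matrices with $f(A)\in\operatorname{im}A$ has the form $f(A)=A\omega$. Our maps take subspaces as values, and the additive structure has to be derived. Nishio and Ando [7] characterized the shorted operator, which is the residual $A-X^TQQ^TX$ of SPCA, by axioms of a different kind.

In streaming complexity, algorithms that support deletions can be simulated by linear sketches [8], and order-independent computations can be simulated by mergeable ones [9]. Here there are no deletions, and we identify the answer itself. Finally, Witten and Candès [10] and Epperly and Webber [11] prove that Gaussian test matrices are optimal for the randomized SVD. Corollary 3 lets the algorithm vary as well as the test matrix.

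## II. THEORY

### A. Overview

1. The subspace $A^{-1}\widehat{\mathcal P}(A)$ is the test space that would explain the answer at $A$. We show that it does not depend on $A$.
2. Two streams that differ only in their last row have nearly the same test space. Certain pairs of Gram matrices arise from such streams in two different ways, which makes their test spaces equal (Proposition 1).
3. With oversampling, we isolate the part of the working subspace common to almost all streams with a given Gram matrix. Exchanging two rows shows that it is updated additively. Rotating two rows shows that the coefficients are linear (Proposition 2).

We repeatedly use the following fact. If $x,y$ are linearly independent modulo a subspace $L$, then

$$(L+\langle x\rangle)\cap(L+\langle y\rangle)=L.\tag{3}$$

### B. Methods that return everything they hold

Suppose the method starts empty and $\mathcal S(X)=\widehat{\mathcal P}(X^TX)$. Thus $\widehat{\mathcal P}$ assigns a subspace of dimension at most $l$ to each $A\succeq0$, and

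**(a)** $\widehat{\mathcal P}(0)=0$ and $\widehat{\mathcal P}(A+xx^T)\subseteq\widehat{\mathcal P}(A)+\langle x\rangle$.

We also ask that free space be used:

**(b)** if $A\succ0$ and $\dim\widehat{\mathcal P}(A)<l$, then $x\in\widehat{\mathcal P}(A+xx^T)$ for all $x$.

Condition (b) is vacuous for a method that returns $l$ dimensions on all full-rank data.

#### 1) Comparing test spaces

For $M\succ0$, define $\mathcal W(M)=M\widehat{\mathcal P}(M^{-1})$. Call $M$ *full* if $\dim\mathcal W(M)=l$.

**Lemma 1.** *Let $A=B+C\succ0$, where $B,C\succeq0$ and $\operatorname{im}B\cap\operatorname{im}C=0$. Then $B\,\mathcal W(A^{-1})\subseteq\widehat{\mathcal P}(B)$.*

*Proof.* Iterating (a) gives $\widehat{\mathcal P}(B)\subseteq\operatorname{im}B$ and $\widehat{\mathcal P}(A)\subseteq\widehat{\mathcal P}(B)\oplus\operatorname{im}C$. If $w\in\mathcal W(A^{-1})$, then $Bw+Cw\in\widehat{\mathcal P}(A)$. Uniqueness of the decomposition in $\operatorname{im}B\oplus\operatorname{im}C$ gives $Bw\in\widehat{\mathcal P}(B)$. ∎

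**Lemma 2.** *Let $M$ be full, $z\notin\mathcal W(M)$, and $M'=M+zu^T+uz^T\succ0$. Then $\mathcal W(M')\subseteq\mathcal W(M)+\langle z\rangle$.*

*Proof.* Put $A=M^{-1}$ and take the Wedderburn rank reduction

$$B=A-\frac{Azz^TA}{z^TAz}.$$

By Cauchy–Schwarz, $B\succeq0$ with kernel $\langle z\rangle$. Its image $z^\perp$ does not contain $Az$, so Lemma 1 applies.

Let the columns of $Z$ be a basis of $z^\perp$. Then

$$B=Z(Z^TMZ)^{-1}Z^T,$$

because both sides annihilate $z$ and send $MZ$ to $Z$, and $[z,\ MZ]$ is invertible. Since $Z^TM'Z=Z^TMZ$, the matrix $M'$ produces the same $B$.

Thus $\widehat{\mathcal P}(B)$ contains both $B\mathcal W(M)$ and $B\mathcal W(M')$. The first has dimension $l$, so it equals $\widehat{\mathcal P}(B)$ and contains the second. The claim follows from $\ker B=\langle z\rangle$. ∎

#### 2) Classification

**Proposition 1.** *(Rigidity) Let $n\ge l+2$, and assume (a) and (b). There is an $\Omega\in\mathbb R^{n\times l}$ of rank $l$ such that $\operatorname{im}(A\Omega)\subseteq\widehat{\mathcal P}(A)$ for all $A\succeq0$. In particular,*

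$$\widehat{\mathcal P}(X^TX)=\operatorname{im}(X^TX\Omega)\quad\text{whenever }\operatorname{rank}(X\Omega)=l.$$

*Proof.* We first show that

$$a\notin\mathcal W(M)\ \Longrightarrow\ M+aa^T\text{ is full}.\tag{4}$$

Indeed, $(M+aa^T)^{-1}=M^{-1}-xx^T$, where $x$ is a nonzero multiple of $M^{-1}a$. Since $x\notin\widehat{\mathcal P}(M^{-1})$, condition (b) gives (4). In particular, a full matrix exists. Call its test space $\mathcal W$.

Suppose $\mathcal W(M)=\mathcal W$. Let $a,b$ be independent modulo $\mathcal W$, with $M-bb^T\succ0$. Lemma 2, with $z=b$ and $u=-b/2$, shows that $\mathcal W(M-bb^T)\subseteq\mathcal W+\langle b\rangle$. This space does not contain $a$, so $M'=M+aa^T-bb^T$ is full by (4).

Now write

$$aa^T-bb^T=zu^T+uz^T,\qquad z=\frac{a+b}{\sqrt2},\quad u=\frac{a-b}{\sqrt2}.$$

Apply Lemma 2 twice, exchanging the roles of $z$ and $u$. By (3),

$$\mathcal W(M')\subseteq(\mathcal W+\langle z\rangle)\cap(\mathcal W+\langle u\rangle)=\mathcal W.$$

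Since $M'$ is full, $\mathcal W(M')=\mathcal W$.

As $n\ge l+2$, the pairs $(a,b)$ that are independent modulo $\mathcal W$ are dense. The corresponding matrices $aa^T-bb^T$ therefore include a basis of the symmetric matrices. Every nonzero multiple of one of them has the same form.

Moving along these basis directions in turn gives a $\delta>0$, depending only on the basis, such that $\mathcal W(M)=\mathcal W$ implies $\mathcal W(M')=\mathcal W$ whenever $\lVert M'-M\rVert\le\delta\lambda_{\min}(M)$. Finitely many such steps cover any segment in the positive definite cone. Hence $\mathcal W(M)=\mathcal W$ for all $M\succ0$.

Let the columns of $\Omega$ be a basis of $\mathcal W$. For any $B\succeq0$, Lemma 1 with $C=\Pi_{\ker B}$ gives $\operatorname{im}(B\Omega)\subseteq\widehat{\mathcal P}(B)$. ∎

### C. Methods that oversample

We now let the working subspace start anywhere and depend on the order and presentation of the rows. Only the answer must be invariant, and condition (b) is dropped.

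**Proposition 2.** *(Rigidity with oversampling) Let $n\ge2l+1$. Let $\mathcal S$ be a Borel measurable incremental method of width $l$ with an invariant answer $\widehat{\mathcal P}$. There are $d\le l$ and $F_0,\Omega\in\mathbb R^{n\times d}$, with $\operatorname{im}F_0\subseteq\mathcal S(\emptyset)$, such that for a.e. $A\succ0$ the matrix $F_0+A\Omega$ has rank $d$ and*

$$\widehat{\mathcal P}(A)\subseteq\operatorname{im}(F_0+A\Omega).\tag{5}$$

*In particular, if the method starts empty, its answer lies in the Lazy SPCA subspace of $\Omega$ for a.e. $A\succ 0$.*

Conversely, the right side of (5) is maintained by the Lazy SPCA update $F\leftarrow F+x(x^T\Omega)$, started at $F_0$. The case $\Omega=0$ is projection onto a fixed subspace, as in random projection.

*Proof.* For $m\ge n$, the polar decomposition $X=OA^{1/2}$ is a diffeomorphism from full-rank $m\times n$ matrices to pairs with $O^TO=I$ and $A\succ0$. We use it to transfer a.e. statements between $X$ and $(O,A)$. We also use that $(B,X)\mapsto(B+X^TX,X)$ preserves Lebesgue measure, for any number of rows.

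**Step 1: The common part of the working subspaces.** Let $X_A=OA^{1/2}$, where the number of rows takes each value $m\ge n$ with positive probability and $O$ is uniform given $m$. Define

$$\mathcal N(A)=\{v:\ v\in\mathcal S(X_A)\text{ almost surely}\}=\ker\mathbb E\big[I-\Pi_{\mathcal S(X_A)}\big].$$

This is a Borel function of $A$, and $\widehat{\mathcal P}(A)\subseteq\mathcal N(A)$. Also $\mathcal N(X^TX)\subseteq\mathcal S(X)$ for a.e. $X$ with at least $n$ rows. We claim that

$$\mathcal N(B+xx^T)\subseteq\mathcal N(B)+\langle x\rangle\quad\text{for a.e. }(B,x).\tag{6}$$

Let $X_B'$ be an independent copy of $X_B$. By Fubini's theorem, for a.e. $(B,x)$ both of the following hold almost surely:

- $\mathcal N(B+xx^T)\subseteq\mathcal S(X_B)+\langle x\rangle$, and likewise for $X_B'$. This follows from (2).
- $x\notin\mathcal S(X_B)+\mathcal S(X_B')$. This follows from $2l<n$.

Given $v\in\mathcal N(B+xx^T)$, write uniquely $v=s+tx=s'+t'x$ with $s\in\mathcal S(X_B)$ and $s'\in\mathcal S(X_B')$. The second property gives $t=t'$ almost surely. Since $t$ and $t'$ are independent, $t$ is almost surely constant. Hence $v-tx\in\mathcal N(B)$, proving (6).

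**Step 2: Constant dimension.** The change of variables above shows that $x\notin\mathcal N(B+xx^T)$ for a.e. $(B,x)$. With (6), this gives $\dim\mathcal N(B+xx^T)\le\dim\mathcal N(B)$. Adding $n$ rows in turn, we obtain $\dim\mathcal N(A)\le\dim\mathcal N(B)$ for a.e. pair $0\prec B\prec A$.

Let $d$ be the essential supremum of $\dim\mathcal N$. We may assume $d\ge1$. By Fubini's theorem, there is an $A_1\succ0$ such that

$$\dim\mathcal N(B)=d\quad\text{for a.e. }0\prec B\prec A_1.$$

Fix such a $B$, outside a further null set, so that the preceding statements hold at $B+X^TX$ for a.e. $X$ of each length. Let the columns of $F$ be a basis of $\mathcal N(B)$. Choose $\rho>0$ with $B+\rho^2I\prec A_1$.

**Step 3: Two rows contribute additively.** For a.e. $x$ with $\lVert x\rVert<\rho$, the space $\mathcal N(B+xx^T)$ is a complement of $\langle x\rangle$ in $\operatorname{im}F\oplus\langle x\rangle$. Thus

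$$\mathcal N(B+xx^T)=\operatorname{im}\big(F+x\,c(x)^T\big)\tag{7}$$

for a unique $c(x)\in\mathbb R^d$, which depends measurably on $x$. Write $c(X)$ for the matrix with rows $c(x_i)^T$.

Let $X$ have two rows and $\lVert X\rVert_F<\rho$. Put $L=\operatorname{im}(F+X^Tc(X))$. By (6) and (7), applied in both orders, $\mathcal N(B+X^TX)$ lies in $L+\langle x_1\rangle$ and in $L+\langle x_2\rangle$ for a.e. $X$. The columns of $[F,x_1,x_2]$ are independent a.e. So (3) and a dimension count give

$$\mathcal N(B+X^TX)=\operatorname{im}\big(F+X^Tc(X)\big).\tag{8}$$

**Step 4: The coefficients are linear.** Fix an orthogonal $2\times2$ matrix $O$. The left side of (8) is unchanged when $X$ is replaced by $OX$. The right side is the graph of a linear map from $\operatorname{im}F$ to $\langle x_1,x_2\rangle$, so it determines $X^Tc(X)$. Therefore $X^Tc(X)=X^TO^Tc(OX)$. As the two rows are independent,

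$$c(OX)=O\,c(X)\quad\text{for a.e. }\lVert X\rVert_F<\rho.\tag{9}$$

Transformations of two coordinates generate the orthogonal group and preserve Lebesgue measure on the Frobenius ball. Hence (9) also holds for $X$ with $n+1$ rows and each orthogonal $O$ of that size. By Fubini's theorem, a.e. such $X$ has rank $n$ and satisfies (9) for Haar-almost every $O$.

For such an $X$, let $H$ be the reflection of $\mathbb R^{n+1}$ that fixes the hyperplane $\operatorname{im}X$. Choose $O$ so that (9) holds for both $O$ and $OH$. Since $HX=X$,

$$O\,c(X)=c(OX)=c(OHX)=OH\,c(X).$$

Thus the columns of $c(X)$ lie in $\operatorname{im}X$, and $c(X)=X\Omega$ for some $\Omega$. For a.e. $X$, the first $n$ rows determine $\Omega$. Fix a typical choice of these rows with Frobenius norm below $\rho/2$, and vary the last row. We obtain

$$c(x)=\Omega^Tx\quad\text{for a.e. }\lVert x\rVert<\rho/2.$$

**Step 5: Long streams.** We show by induction on $m$ that

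$$\mathcal N(B+X^TX)\subseteq L:=\operatorname{im}(F+X^TX\Omega)$$

for a.e. $X$ with $m$ rows, each of norm below $\rho/2$. The case $m=1$ is (7).

For $m\ge2$, delete either $x_1$ or $x_2$. Then (6) and the inductive hypothesis place the left side in both $L+\langle x_1\rangle$ and $L+\langle x_2\rangle$. The matrix $[F+X^TX\Omega,\ x_1,\ x_2]$ is polynomial in $X$. It has rank $d+2$ when $[F,x_1,x_2]$ does and the other rows vanish, so it has that rank a.e. Now (3) completes the induction.

Every $C\succ0$ is the Gram matrix of a list of such short rows: stack $r$ copies of $C^{1/2}/\sqrt r$ for large $r$. With $F_0=F-B\Omega$, it follows that

$$\mathcal N(A)\subseteq\operatorname{im}(F_0+A\Omega)\quad\text{for a.e. }A\succ B.\tag{10}$$

Equality holds for a.e. $A$ with $B\prec A\prec A_1$. In particular, $F_0+A\Omega$ has rank $d$ for a.e. $A$.

Another admissible base point $B'$ gives a pair $F_0',\Omega'$. The two images agree on a set of positive measure just below $A_1$. So all minors of order $d+1$ of $[F_0+A\Omega,\ F_0'+A\Omega']$ vanish identically, and the images agree a.e. Taking a sequence $B'\to0$ extends (10) to a.e. $A\succ0$. This proves (5).

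**Step 6: The initial subspace.** Let $E_m$ be the set of lists $X$ with $m$ rows such that $\operatorname{im}(F_0+X^TX\Omega)\subseteq\mathcal S(X)$. The equality case of (10) shows that $E_n$ has positive measure.

Suppose $E_{m+1}$ has positive measure. By (2) and Fubini's theorem, there is a positive-measure set of $X$ for which each column $v$ of $F_0+X^TX\Omega$ lies in $\mathcal S(X)+\langle x\rangle$ for a positive-measure set of $x$. If $v\notin\mathcal S(X)$, all these $x$ lie in the proper subspace $\mathcal S(X)+\langle v\rangle$, which is impossible. Hence these $X$ belong to $E_m$. Descending to the empty list gives $\operatorname{im}F_0\subseteq\mathcal S(\emptyset)$. ∎

### D. Consequences for dimensionality reduction

#### 1) Pairwise distances

Proposition 3 of [1] equates the distances produced by SPCA and Lazy SPCA. It extends to the whole class.

**Corollary 1.** *Reduce dimension using any orthonormal basis of $\widehat{\mathcal P}(A)$. Under Proposition 1, if $\operatorname{rank}(X\Omega)=l$, all pairwise distances equal those of untruncated Lazy SPCA with test matrix $\Omega$. Under Proposition 2 with $\mathcal S(\emptyset)=0$, they are at most those distances for a.e. $A$.*

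*Proof.* The reduced distance between $v$ and $v'$ is $\lVert\Pi_{\widehat{\mathcal P}(A)}(v-v')\rVert$, which is monotone in the subspace. ∎

#### 2) Randomization is necessary

Frequent Directions is deterministic and incremental. With width $l>k$, it returns $k$ dimensions with error at most $(1+k/(l-k))\operatorname{opt}_k(A)$ [5, Theorem 1.2]. Invariance rules out every guarantee of this form.

**Corollary 2.** *Under Proposition 2, for every $\kappa>0$ there is a positive-measure set of $A\succ0$ on which $\operatorname{err}(A,\widehat{\mathcal P}(A))>\kappa\operatorname{opt}_1(A)$.*

*Proof.* Choose $A_0\succ0$ such that $F_0+A_0\Omega$ has rank $d$. Since $2d<n$, some unit vector $w$ is orthogonal to the columns of this matrix and of $\Omega$.

For $A=A_0+tww^T$ we have $F_0+A\Omega=F_0+A_0\Omega$. Its image has error at least $t$, whereas $\operatorname{opt}_1(A)\le\operatorname{tr}A_0$. Both quantities are continuous near $A$. Take $t>\kappa\operatorname{tr}A_0$ and apply (5). ∎

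#### 3) The Gaussian test matrix is optimal

Let $k\le l$, and let $G\in\mathbb R^{n\times l}$ be standard Gaussian. Define

$$e(A)=\mathbb E\min\{\operatorname{err}(A,\mathcal V):\ \mathcal V\subseteq\operatorname{im}(AG),\ \dim\mathcal V=k\}.$$

**Corollary 3.** *Consider a jointly measurable randomized method that, for each seed, satisfies the hypotheses of Proposition 2, starts empty, and returns at most $k$ dimensions. Let $\mathcal U$ be a nonempty open set of positive definite matrices, closed under orthogonal conjugation. Then*

$$\sup_{A\in\mathcal U}\frac{\mathbb E\operatorname{err}(A,\widehat{\mathcal P}(A))}{\operatorname{opt}_k(A)}\ \ge\ \sup_{A\in\mathcal U}\frac{e(A)}{\operatorname{opt}_k(A)}.$$

*For $k=l$, Gaussian Lazy SPCA attains equality.*

*Proof.* We combine Proposition 2 with the rotation argument of [10]. Fix $A_*\in\mathcal U$. Draw $A=OA'O^T$, where $A'$ is uniform on a small ball about $A_*$ and $O$ is independent and Haar distributed. The law of $A$ is absolutely continuous.

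Fix the seed, and enlarge its $\Omega$ to $l$ independent columns. Almost surely $\widehat{\mathcal P}(A)\subseteq O\operatorname{im}(A'O^T\Omega)$, and $\operatorname{im}(O^T\Omega)$ has the law of $\operatorname{im}G$. So the mean error ratio is at least $\mathbb E[e(A')/\operatorname{opt}_k(A')]$. Average over the seed and shrink the ball. The function $e$ is continuous by dominated convergence. ∎

## III. ALGORITHMS

Invariance is formally stronger than independence of the row order. This section assumes only the latter.

### A. Truncation rules

Incremental SVD and Frequent Directions both have the form

$$S_0=0,\qquad S_i=\tau(S_{i-1}+x_ix_i^T).\tag{11}$$

Here $\tau(M)$ is positive semidefinite of rank at most $l$, its image lies in $\operatorname{im}M$, and $\tau(M)=M$ whenever $\operatorname{rank}M\le l$. Call any such $\tau$ a *truncation rule*.

**Proposition 3.** *(Order-independent truncation) Let $n\ge l+2$. If the result of (11) never depends on the order of the rows, there is an $\Omega\in\mathbb R^{n\times l}$ of rank $l$ such that*

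$$S_m=A\Omega(\Omega^TA\Omega)^{-1}\Omega^TA=X^TQQ^TX$$

*whenever $\operatorname{rank}(X\Omega)=l$. Conversely, every $\Omega$ of rank $l$ arises from an order-independent truncation rule.*

*Proof.* Any two rows $x,y$ can be moved to the front, where they act only through $xx^T+yy^T$. So the result is unchanged by an orthogonal transformation of any two rows, and hence of all rows. Zero rows placed at the front have no effect. Two matrices with the same Gram matrix differ, after padding with zero rows, by an orthogonal transformation. Therefore $S_m=T(A)$ for some function $T$.

The map $A\mapsto\operatorname{im}T(A)$ satisfies (a) and (b). Let $\Omega$ be given by Proposition 1. Streams with Gram matrices $A$ and $T(A)$ leave the same state, so

$$T(T(A)+C)=T(A+C)\quad\text{for all }C\succeq0.\tag{12}$$

For $C\succ0$, taking images gives $\operatorname{im}((T(A)+C)\Omega)=\operatorname{im}((A+C)\Omega)$. Each column $v$ of $(A-T(A))\Omega$ therefore satisfies $(A+C)^{-1}v\in\operatorname{im}\Omega$. These inverses fill an open set of symmetric matrices. By linearity, $Mv\in\operatorname{im}\Omega$ for every symmetric $M$, which forces $v=0$. Thus $T(A)\Omega=A\Omega$.

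Write $T(A)=RR^T$ with $R\in\mathbb R^{n\times l}$. If $\Omega^TA\Omega$ is invertible, so is $R^T\Omega$. Substituting $A\Omega=RR^T\Omega$ gives $A\Omega(\Omega^TA\Omega)^{-1}\Omega^TA=RR^T$, as required.

For the converse, extend the columns of $\Omega$ to a basis of $\mathbb R^n$, and let $\Omega_j$ consist of the first $j$ vectors. Let $j=j(A)$ be the first index with $\operatorname{rank}(A\Omega_j)=l$, or $n$ if there is none. Using the pseudo-inverse, put

$$T(A)=A\Omega_j(\Omega_j^TA\Omega_j)^{+}\Omega_j^TA.$$

This is a truncation rule, and $T(A)\Omega_j=A\Omega_j$. For $C\succeq0$ we have $j(A+C)\le j(A)$, and the matrices $A+C$ and $T(A)+C$ agree on the columns of $\Omega_{j(A)}$. They therefore have the same index and the same truncation, which is (12). By induction, (11) with $\tau=T$ returns $T(X^TX)$. ∎

### B. General updates

Outside the form (11), order independence permits other methods, such as keeping the $l$ longest rows. If the subspace is in general position relative to the rows, the additive form of (1) is still forced. Only the linearity of the coefficients is lost.

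**Proposition 4.** *Let $n\ge2l+1$. Let $\mathcal S$ be a Borel incremental method that starts empty and is independent of the row order. Suppose that, for each $m$ and a.e. $X$ with $m$ rows,*

$$\dim\big(\mathcal S(X)+\langle x_1,\dots,x_j\rangle\big)=\min(l+j,m,n),\qquad 0\le j\le m.\tag{13}$$

*Then there is a function $c:\mathbb R^n\to\mathbb R^l$ such that $\mathcal S(X)=\operatorname{im}\sum_ix_ic(x_i)^T$ for every $m>l$ and a.e. $X$.*

*Proof.* We begin with an induction step. Let $Y$ be a typical list of at least $l+2$ rows, and let $\dim L\le l$. Suppose that for two of its rows $y$ we have $\mathcal S(Y\setminus y)\subseteq L+\langle y\rangle$. By (2) and (13), $\mathcal S(Y)+\langle y\rangle=L+\langle y\rangle$ for both rows, and $\dim L=l$. Then (3) gives $L\subseteq\mathcal S(Y)$, so $L=\mathcal S(Y)$.

Fix a typical list $X_0$ of $l$ rows and put $F=X_0^T$. As in (7), $\mathcal S(X_0,x)=\operatorname{im}(F+xc(x)^T)$ for a.e. $x$. The induction step gives $\mathcal S(X_0,X)=\operatorname{im}(F+X^Tc(X))$ for a.e. $X$.

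Let $X$ have $l+1$ rows, so that all $2l+1$ rows are independent a.e. Reading $X_0$ last shows that $\mathcal S(X_0,X)\subseteq\mathcal S(X)\oplus\operatorname{im}F$. By (13), $\mathcal S(X_0,X)$ meets $\operatorname{im}F$ trivially. Projecting along $\operatorname{im}F$ onto the row space of $X$ gives $\operatorname{im}(X^Tc(X))=\mathcal S(X)$. The induction step extends this to all longer lists. ∎

## IV. Examples

### A. The threshold $n\ge l+2$ is sharp

Let $n=l+1$ and $\tau(M)=M-\lambda_{\min}(M)I$. Then (11) returns $A-\lambda_{\min}(A)I$ in every order, and its image satisfies (a) and (b). When the smallest eigenvalue is simple, this image is the exact principal subspace, which equals its own test space. The test space thus varies with $A$, so Propositions 1 and 3 both fail.

### B. The null set in Proposition 2 is needed

Choose nonzero vectors $f_1,f_2,\dots$. Hold one vector $s$, initially zero. With $B$ the current Gram matrix and $j=\max(1,\lceil\lVert B\rVert\rceil)$, maintain

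$$f_j-s\in\operatorname{im}(jI-B).$$

When a row $x$ arrives, let $j'\ge j$ be the new index. If $j'>j$, then $j'I-B$ is invertible. So in either case

$$f_{j'}-s\in\operatorname{im}(j'I-B)=\operatorname{im}(j'I-B-xx^T)+\langle x\rangle.$$

Adding a multiple of $x$ to $s$ restores the condition. This method of width one can answer $\langle f_j\rangle$ at $A=jI$ and $0$ elsewhere. No single test vector explains these answers unless all the $f_j$ are parallel.

## V. Conclusion

Among incremental methods, dependence on the Gram matrix alone forces the Lazy SPCA update. Apart from a null set of inputs, what remains to be chosen is a starting matrix, a test matrix, and a rule for selecting the answer inside the resulting subspace. For truncation rules, order independence alone forces SPCA.

These results concern exact invariance and methods satisfying (2). They do not cover methods that decode an answer outside the span they hold. We have not settled oversampling in the range $l+2\le n\le2l$, where storing $X^TX$ costs about as much as storing $l$ vectors.

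## References

[1] M. Wojnowicz, D. Nguyen, L. Li and X. Zhao, "Lazy stochastic principal component analysis," arXiv:1709.07175, 2017.

[2] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review* 53, 2011.

[3] M. Brand, "Fast low-rank modifications of the thin singular value decomposition," *Linear Algebra Appl.* 415, 2006.

[4] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.* 15, 1982.

[5] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, "Frequent Directions: simple and deterministic matrix sketching," arXiv:1501.01711, 2015.

[6] C. de Seguins Pazzis, "Range-compatible homomorphisms on matrix spaces," arXiv:1307.3574, 2013.

[7] K. Nishio and T. Ando, "Characterizations of operations derived from network connections," *J. Math. Anal. Appl.* 53, 1976.

[8] Y. Li, H. L. Nguyen and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *STOC*, 2014.

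[9] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina, "On distributing symmetric streaming computations," *ACM Trans. Algorithms* 6, 2010.

[10] R. Witten and E. Candès, "Randomized algorithms for low-rank matrix factorizations: sharp performance bounds," arXiv:1308.5697, 2013.

[11] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.
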